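# On Metric Regularity and Implicit Functions for Conic Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feasible sets in $\mathbb R^n$ given by complementarity constraints with $C^1$ data and a closed convex set $C\subset\mathbb R^k$. We assume metric regularity with respect to independent shifts of the defining functions. For square generalized equations over $C^2$-cone reducible sets, this is known to force locally unique Lipschitz solvability. We prove a counterpart for underdetermined systems, $n>k$.

If $C$ is $C^2$-cone reducible, feasibility survives all small continuous perturbations, and the feasible set has dimension at least $n-k$. If the normal cones of $C$ are $C^2$-cone reducible as well, a Lipschitz implicit function passes through the reference point. In that case the feasible set is locally a stable Lipschitz graph outside a nowhere dense set of dimension at most $n-k-1$. This covers all products of polyhedral, second-order and semidefinite cones. No maximal rank condition in the sense of Clarke is needed.

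**Keywords:** Conic complementarity constraints, Metric regularity, Aubin property, Lipschitz selection, Stability, Strong Mangasarian-Fromovitz Condition.

## 1 Introduction

Let $C\subset\mathbb R^k$, $k\ge1$, be nonempty, closed and convex, and let $F_1,F_2\in C^1(\mathbb R^n,\mathbb R^k)$. We study the feasible set of the problem
$$\min f(x)\quad\text{s.t.}\quad x\in M[F]:=\{x\in\mathbb R^n\mid -F_2(x)\in N_C(F_1(x))\}. \tag{1}$$
Here $N_C$ is the normal cone and $F:=(F_1,-F_2)$. Thus $M[F]=F^{-1}(\Gamma_C)$, where
$$\Gamma_C:=\{(y,z)\mid y\in C,\ z\in N_C(y)\}.$$
If $C$ is a cone, the constraints say that $F_1(x)$ lies in $C$, that $F_2(x)$ lies in the dual cone, and that the two are orthogonal. A factor $\{0\}$ of $C$ models an equation. The choice $C=\mathbb R^k_+$ gives the classical mathematical program with complementarity constraints (MPCC).

For MPCC, Jongen, Rückmann and Shikhman [12] introduced a Mangasarian-Fromovitz Condition (MFC) and a strong version of it (SMFC). Under SMFC they obtained Lipschitz implicit functions, and showed that the feasible set keeps its local homeomorphism type under $C^1$-perturbations. They also showed that metric regularity does not preserve this type. Our goal is to find out how much of the implicit function theorem holds under metric regularity alone.

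**Definition 1.1 (MRC and SC)** The *Metric Regularity Condition* (MRC) holds at $\bar x\in M[F]$ if, for some $L>0$,
$$\operatorname{dist}(x,M[F-q])\le L\operatorname{dist}(F(x)-q,\Gamma_C)\quad\text{for all }(x,q)\in\mathbb R^n\times\mathbb R^{2k}\text{ near }(\bar x,0).$$
The *Splitting Condition* (SC) holds at $\bar x$ if there is a $k$-dimensional subspace $E\subset\mathbb R^n$ such that MRC holds at $\bar x$ for the restriction of $F$ to $\bar x+E$.

MRC is the Aubin property of $q\mapsto M[F-q]$. By Mordukhovich's criterion [14, Example 9.44], it is equivalent to the standard constraint qualification
$$DF(\bar x)^T\lambda=0,\quad \lambda\in N_{\Gamma_C}(F(\bar x))\quad\Longrightarrow\quad\lambda=0, \tag{2}$$
where $N_{\Gamma_C}$ is the limiting normal cone. For MPCC, SC coincides with SMFC (Proposition 2.1).

**Definition 1.2 (Reducibility)** A closed convex set $C$ is *reducible at* $y\in C$ if a local $C^2$-diffeomorphism $h$ with $h(y)=0$ maps $C$ near $y$ onto a closed convex cone near $0$. It is *reducible* if this holds at each of its points. It is *doubly reducible* if $C$ and all its normal cones $N_C(y)$ are reducible.

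Reducibility is the $C^2$-cone reducibility of [2, Definition 3.135]; see [13, Lemma 2.8]. Polyhedra, second-order cones and semidefinite cones are reducible [2, Section 3.4.4]. Their normal cones are, up to linear embeddings, sets of the same three kinds. Hence these sets and their Cartesian products are doubly reducible.

The square case $n=k$ has a long history. Dontchev and Rockafellar [9] proved that the Aubin property implies locally unique Lipschitz solvability for variational inequalities over polyhedra. For Karush-Kuhn-Tucker systems of second-order cone and semidefinite programs at local minimizers, this was shown in [6, 5]. Ma and Sun [13] proved it for generalized equations over all reducible sets, and showed that reducibility cannot be dropped.

For $n>k$ uniqueness is not to be expected, and its natural substitute is a single-valued selection. Selection theorems are available if the solution sets are locally convex [8], or if Clarke's maximal rank condition holds [1]. Neither assumption follows from MRC. For general Lipschitz equations, metric regularity yields neither a continuous selection nor a solution set of the expected dimension (Examples 2.2 and 2.3).

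We show that complementarity constraints behave better. Assume MRC at $\bar x$.

- If $C$ is reducible at $F_1(\bar x)$, or if $C$ is arbitrary and $F_2(\bar x)=0$, then feasibility near $\bar x$ survives small *continuous* perturbations, with a linear estimate. The local dimension of $M[F]$ is at least $n-k$ (Theorem 3.1).
- If $C$ is doubly reducible, then a Lipschitz implicit function passes through $\bar x$ (Theorem 4.1).
- If $C$ is doubly reducible, then SC holds on an open dense subset of $M[F]$ near $\bar x$. At these points $M[F]$ is a stable Lipschitz graph of dimension $n-k$ (Theorem 4.2).

The main concern is the non-polyhedral, underdetermined case. For $n=k$, the uniqueness theorem of [13] needs only reducibility, so it is more general in this respect.

The key step is Lemma 3.1, which constructs a right inverse up to homotopy. It is an underdetermined counterpart of the index theorem in [13], with a different proof. From [13] we take the idea of lifting the reduction in order to reach a point with zero normal component. We also use Cellina's averaging of convex-valued maps [4] and an induction in the style of Federer's dimension reduction [11].

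Section 2 relates the conditions, reformulates them and gives examples. Section 3 contains the topological results and an application to smoothing methods. Section 4 contains the Lipschitz results.

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$, $\bar B(x,r)$ for open and closed balls. The metric projection onto $D$ is $\Pi_D$, the contingent cone of $D$ at $y$ is $T_D(y)$, and the polar of $K$ is $K^\circ$. For a closed cone $K$, convex or not, $\operatorname{lin}K$ is the largest subspace $H$ with $K+H=K$.

## 2 Relations between the conditions and examples

We begin with $C=\mathbb R^k_+$. Put $C_i(\bar x):=\operatorname{conv}\{\nabla F_{j,i}(\bar x)\mid F_{j,i}(\bar x)=0,\ j=1,2\}$. In [12], MFC means that all $k$-tuples in $C_1(\bar x)\times\dots\times C_k(\bar x)$ are linearly independent. SMFC means that this remains true after orthogonal projection $P_E$ onto some $k$-dimensional subspace $E$.

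**Proposition 2.1 (The MPCC case)** *For $C=\mathbb R^k_+$, MFC implies MRC, and SC is equivalent to SMFC.*

**Proof.** Consider combinations $\sum_i(\alpha_i\nabla F_{1,i}(\bar x)+\beta_i\nabla F_{2,i}(\bar x))$ of the active gradients. Condition (2) says that no nontrivial combination vanishes in which, for each $i$, either $\alpha_i\beta_i=0$ or $\alpha_i,\beta_i>0$. MFC says the same for the larger class with $\alpha_i\beta_i\ge0$. Hence MFC implies MRC, and likewise SMFC implies SC.

Conversely, assume SC with subspace $E$. Take $u_i\in P_EC_i(\bar x)$, where all but at most one of the $u_i$ are projected active gradients. The overall sign of a linear dependence can be chosen freely, so (2) gives $\det(u_1,\dots,u_k)\ne0$. Exchanging one gradient at a time, we see that all determinants of projected active gradients, one for each $i$, have the same sign. Multilinearity now gives SMFC. □

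It is convenient to work with maps defined on the graph of a normal cone mapping. Let $D\subset\mathbb R^N$ be closed and convex, and let $\Phi$ be a $C^1$ map from a neighborhood of $\bar p\in\Gamma_D$ in $\mathbb R^{2N}$ to $\mathbb R^d$, $d\ge1$. We call $\Phi$ *regular at* $\bar p$ if, for some $L>0$,
$$\operatorname{dist}(p,\Gamma_D\cap\Phi^{-1}(q))\le L|\Phi(p)-q|\quad\text{for }p\in\Gamma_D\text{ near }\bar p,\ q\text{ near }\Phi(\bar p). \tag{3}$$
We call $\Phi$ *completable at* $\bar p$ if $(\Phi,\rho)$ is regular at $\bar p$ for some $C^1$ map $\rho$ with values in $\mathbb R^{N-d}$. Zeros of $\Phi$ are always understood to lie in $\Gamma_D$.

We use three standard facts.

**(P1)** Minty's map $(y,z)\mapsto y+z$ is a bi-Lipschitz homeomorphism from $\Gamma_D$ onto $\mathbb R^N$. Its inverse is $w\mapsto(\Pi_Dw,w-\Pi_Dw)$. A Lipschitz image of $\mathbb R^N$ has no interior in a higher dimension, so regularity implies $d\le N$.

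**(P2)** Regularity and completability are open conditions on $\bar p$, and they are invariant under local $C^1$-diffeomorphisms of $\mathbb R^{2N}$. By the Lyusternik-Graves theorem [10, Theorem 3F.1], they are unchanged if $\Phi$ or $\rho$ is replaced by its linearization at $\bar p$. If $D$ is a cone and $\Phi$ is linear and regular at $0$, then (3) holds globally, by scaling.

**(P3)** Let $g$ map a relatively open set $W\subset\Gamma_D$ onto $B(\bar q,r)\subset\mathbb R^N$ in a bi-Lipschitz way, with $L$-Lipschitz inverse. Let $e:W\to\mathbb R^N$ satisfy $|e|\le r/4$ and have Lipschitz constant at most $1/(2L)$. Then $g+e$ maps $W$ onto an open set containing $B(\bar q,r/2)$, with $2L$-Lipschitz inverse. This is the contraction principle for $\mathrm{id}+e\circ g^{-1}$.

For problem (1) we take
$$D:=\mathbb R^n\times C,\qquad \Gamma_D\cong\mathbb R^n\times\Gamma_C,\qquad \Phi(x,p):=F(x)-p. \tag{4}$$
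Then $N=n+k$, $d=2k$ and $N-d=n-k$. The map $x\mapsto(x,F(x))$ identifies $M[F]$ with the zero set of $\Phi$. The set $D$ inherits the reducibility properties of $C$.

**Lemma 2.1 (Reformulation)** *MRC holds at $\bar x$ if and only if the map $\Phi$ in (4) is regular at $(\bar x,F(\bar x))$. SC holds if and only if $\Phi$ is completable there. In the latter case one can take $\rho(x,p)=Rx$, where $R:\mathbb R^n\to\mathbb R^{n-k}$ is linear and onto.*

**Proof.** Assume MRC, and let $(x,p)$ and $q$ be given. There is $x'\in M[F-q]$ with $|x'-x|\le L|\Phi(x,p)-q|$. The point $(x',F(x')-q)$ yields (3), because $F$ is locally Lipschitz. For the converse, apply (3) with $p$ a point of $\Gamma_C$ nearest to $F(x)-q$.

For the second claim we may assume that $F$ and $\rho$ are affine, by (P2). Adding a linear image of $\Phi$ to $\rho$ does not affect regularity. So we may assume $\rho(x,p)=Rx$, and regularity forces $R$ to be onto. Put $E:=\ker R$. After a further linear change in the target, $(\Phi,\rho)$ is the product of the restriction of $\Phi$ to $(\bar x+E)\times\Gamma_C$ and an isomorphism defined on $E^\perp$. It is regular if and only if that restriction is. □

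A *chart* of $\Gamma_D$ at $\bar p$ is a local $C^1$-diffeomorphism $\Psi$ of $\mathbb R^{2N}$ with $\Psi(0)=\bar p$ that maps $\Gamma_{D'}$ near $0$ onto $\Gamma_D$ near $\bar p$. Here $D'$ is a closed convex set containing $0$. The chart is *conical* if $D'$ is a cone. We call $\Gamma_D$ *locally conical* if it has a conical chart at every point.

**Lemma 2.2 (Charts, cf. [13])** *The set $\Gamma_D$ has a chart at $(\bar y,\bar z)$ if $\bar z=0$ or if $D$ is reducible at $\bar y$. If $D$ is doubly reducible, then $\Gamma_D$ is locally conical.*

**Proof.** If $\bar z=0$, a translation is a chart. Otherwise let $h$ reduce $D$ at $\bar y$ to the cone $K$. The lift
$$(y,z)\mapsto(h(y),Dh(y)^{-T}z)$$
is a local $C^1$-diffeomorphism. It maps $\Gamma_D$ onto $\Gamma_K$ locally, and it maps $(\bar y,\bar z)$ to some point $(0,z')$. Exchanging the two components maps $\Gamma_K$ onto $\Gamma_{K^\circ}$. A translation then gives a chart with $D'=K^\circ-z'$.

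We have $K^\circ=Dh(\bar y)^{-T}N_D(\bar y)$. If $D$ is doubly reducible, then $D'$ is therefore reducible at $0$. The lift of this second reduction fixes $(0,0)$ and produces a conical chart. The same two steps apply when $\bar z=0$. □

The following examples show what MRC allows, and why metric regularity of general Lipschitz maps would not suffice.

**Example 2.1 (Semidefinite constraints: MRC without SC)** For symmetric $\nu\times\nu$ matrices consider
$$0\preceq X_i\perp Y_i\succeq0\quad(i=1,2),\qquad \operatorname{tr}(X_1+Y_1)=\operatorname{tr}(X_2+Y_2).$$
With $Z_i=X_i-Y_i$, the system reads $\|Z_1\|_*=\|Z_2\|_*$ in the nuclear norm. Either side can be increased at unit rate, and shifts of the complementarity pairs are absorbed by the variables. So MRC holds at $0$.

The feasible set is a cone over a product of two spheres and is not a manifold at $0$. By Theorem 4.2, SC fails there. For $\nu=1$ we get a "four-star", as in [12, Example 2.2]. □

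**Example 2.2 (Equal shifts are not enough)** Let $n=k=4$ and $C=\mathbb R^4_+$. Choose linear $F_1,F_2$ with
$$G:=\min\{F_1,F_2\}=(s-|u|,\ s-|v|,\ t-|u+v|,\ t-|u-v|).$$
Up to bi-Lipschitz coordinate changes, $G$ is the product of the identity of $\mathbb R^2$ and the map
$$(u,v)\mapsto(|u|-|v|,\ |u+v|-|u-v|).$$
This piecewise linear map is orientation preserving and winds twice around $0$. Hence $G$ is metrically regular, but it has no continuous right inverse near $0$. By Theorem 4.1, MRC fails.

The preprint version of [12] defines metric regularity through $G$, that is, through equal shifts of $F_1$ and $F_2$. Its Proposition 2.3 identifies this with (2). That equivalence requires independent shifts, which are the ones treated in its proof and in Definition 1.1. □

**Example 2.3 (Collapse)** The cone over the Hopf fibration,
$$\mathbb C^2\ni(u,v)\mapsto\frac{(2u\bar v,\ |u|^2-|v|^2)}{|(u,v)|}\in\mathbb R^3,\qquad 0\mapsto0,$$
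is Lipschitz and metrically regular. It has more variables than equations, yet its only zero is $0$. Theorem 3.1 excludes such a collapse for conic complementarity constraints. □

## 3 Topological part

The next lemma holds for every closed convex set. We first do as well as possible with points $(y,0)$, by regularized least squares. Regularity then supplies a normal vector that pushes in the direction of the residual.

**Lemma 3.1 (Right inverse up to homotopy)** *Let $D\subset\mathbb R^N$ be closed and convex with $0\in D$. Let $\Phi$ be regular at $0\in\Gamma_D$, with $\Phi(0)=0$. Then there are $c,\Lambda,r_0>0$ with the following property. For each $r\in(0,r_0]$ there is a continuous map $\sigma$ from $S_r:=\{q\in\mathbb R^d\mid |q|=r\}$ to $\Gamma_D$ such that*
$$|\sigma(q)|\le\Lambda r,\qquad |tq+(1-t)\Phi(\sigma(q))|\ge cr\qquad\text{for all }q\in S_r,\ t\in[0,1].$$

**Proof.** Write $\pi:=D\Phi(0)$ as $\pi(y,z)=Ay+Bz$. By (P2), $\pi$ is regular at $0$, with some constant $L$. Put
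$$\gamma:=\frac1{4(1+L\|B\|)},\qquad \varepsilon:=\frac\gamma L.$$

*Step 1: for $y\in D$ near $0$ and every $v\in\mathbb R^d$, there are $h\in T_D(y)$ and $g\in N_D(y)$ with*
$$Ah+Bg=v,\qquad |h|,|g|\le L|v|. \tag{5}$$
Apply (3) to $\pi$ at $(y,0)\in\Gamma_D$. For small $\tau>0$ we get $(y_\tau,z_\tau)\in\Gamma_D$ with
$$Ay_\tau+Bz_\tau=Ay+\tau v,\qquad |(y_\tau-y,z_\tau)|\le L\tau|v|.$$
Let $(h,g)$ be a cluster point of $(y_\tau-y,z_\tau)/\tau$ as $\tau\to0$. Then $h\in T_D(y)$. Since $z_\tau/\tau\in N_D(y_\tau)$ and $\Gamma_D$ is closed, $g\in N_D(y)$.

*Step 2: least squares.* For $q\in S_r$ define
$$y(q):=\operatorname*{argmin}_{y\in D}\big(|Ay-q|^2+\varepsilon^2|y|^2\big),\qquad v(q):=q-Ay(q).$$
Both maps are continuous, by strong convexity. We write $y,v$ for $y(q),v(q)$. Comparison with the point $0\in D$ gives $\varepsilon|y|\le r$ and $|v|\le r$. The optimality condition is
$$\langle v,Ah\rangle\le\varepsilon^2\langle y,h\rangle\quad\text{for all }h\in T_D(y). \tag{6}$$
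Taking $h=-y$ yields
$$\langle v,Ay\rangle\ge0. \tag{7}$$

If $r_0$ is small, Step 1 applies to $y$ and $v$. For the resulting $h$, (6) gives $\langle v,Ah\rangle\le\varepsilon rL|v|=\gamma r|v|$. Hence, by (5), there is $g=g_q\in N_D(y)$ with
$$|g|\le L|v|,\qquad \langle v,Bg\rangle\ge|v|\,(|v|-\gamma r). \tag{8}$$

*Step 3: the segment avoids the origin.* Let $g$ be any vector satisfying (8), and put
$$w_t:=tq+(1-t)\pi(y,g)=Ay+tv+(1-t)Bg.$$
If $|v|\ge2\gamma r$, then (7) and (8) give $\langle v,w_t\rangle\ge|v|(|v|-\gamma r)\ge|v|\gamma r$. If $|v|<2\gamma r$, then
$$|w_t-q|\le(1+L\|B\|)|v|\le r/2.$$
In both cases,
$$|w_t|\ge\gamma r\qquad\text{for all }t\in[0,1]. \tag{9}$$

*Step 4: a continuous choice.* Fix $r$. For $\eta>0$, take a finite partition of unity $(\varphi_j)$ on $S_r$ such that $\varphi_j$ is supported in $B(q_j,\eta)$, where $q_j\in S_r$. Put
$$g(q):=\sum_j\varphi_j(q)\,g_{q_j}.$$
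Below, $o(1)$ refers to $\eta\to0$, uniformly in $q$ and $t$.

The maps $y(\cdot)$ and $v(\cdot)$ are uniformly continuous, $|g_{q_j}|\le Lr$, and (8) is convex in $g$. Hence $g(q)$ satisfies (8) up to $o(1)$. The computation of Step 3 then gives (9) up to $o(1)$. Moreover, since $g_{q_j}\in N_D(y(q_j))$, we have for all $y'\in D$
$$\langle g(q),y'-y(q)\rangle\le\sum_j\varphi_j(q)\langle g_{q_j},y(q_j)-y(q)\rangle=o(1). \tag{10}$$

With $y=y(q)$ and $g=g(q)$, define
$$y^*:=\Pi_D(y+g),\qquad \sigma(q):=(y^*,\ y+g-y^*)\in\Gamma_D.$$
The projection inequality and (10) give $|y^*-y|^2\le\langle g,y^*-y\rangle\le o(1)$. Thus $\sigma(q)=(y,g)+o(1)$. For small $\eta$ we obtain
$$|\sigma(q)|\le\Lambda r,\qquad |tq+(1-t)\pi(\sigma(q))|\ge\tfrac34\gamma r,$$
where $\Lambda:=\varepsilon^{-1}+L+1$.

Finally, decrease $r_0$ so that $|\Phi-\pi|\le\gamma r/4$ on $\bar B(0,\Lambda r)$ for all $r\le r_0$. The claim follows with $c=\gamma/2$. □

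**Lemma 3.2** *Let $\Phi$ be regular at a zero $\bar p\in\Gamma_D$, and let $\Gamma_D$ have a chart at $\bar p$.*

*(a) There are $c,r_0>0$ such that, for $0<r\le r_0$, every continuous map $\tilde\Phi:\Gamma_D\cap\bar B(\bar p,r)\to\mathbb R^d$ with $|\tilde\Phi-\Phi|\le cr$ has a zero.*

*(b) Every neighborhood of $\bar p$ in the zero set of $\Phi$ has covering dimension at least $N-d$.*

**Proof.** Charts are locally bi-Lipschitz, so we may assume $\bar p=0$. Take $c$, $\Lambda$ and $\sigma$ from Lemma 3.1, and put
$$O:=\{(y,z)\in\Gamma_D\mid |y+z|<2\Lambda r\}.$$
By (P1), $O$ is homeomorphic to $\mathbb R^N$. It contains $\sigma(S_r)$. It is contained in $B(0,2\Lambda r)$, because $\langle y,z\rangle\ge0$ on $\Gamma_D$.

(a) Suppose $|\tilde\Phi-\Phi|\le cr/2$ on $O$. Then $\tilde\Phi\circ\sigma$ is homotopic in $\mathbb R^d\setminus\{0\}$ to the inclusion of $S_r$. If $\tilde\Phi$ had no zero in the contractible set $O$, this inclusion would be null-homotopic, which is false. Rescaling the constants gives (a).

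(b) Let $Z$ be the zero set of $\Phi$ in $O$. The map $\sigma$ defines a nonzero class in $\tilde H_{d-1}(O\setminus Z)$, since $\Phi$ sends this class to a generator of $\tilde H_{d-1}(\mathbb R^d\setminus\{0\})$. Alexander duality [7, Chapter VIII] gives
$$\tilde H_{d-1}(O\setminus Z)\cong H_d(O,O\setminus Z)\cong\check H_c^{N-d}(Z).$$
Čech cohomology with compact supports vanishes above the covering dimension. Hence $\dim Z\ge N-d$, and $r$ can be taken arbitrarily small. □

**Theorem 3.1 (Stability of feasibility, and dimension)** *Let MRC hold at $\bar x\in M[F]$. Assume that $C$ is reducible at $F_1(\bar x)$, or that $F_2(\bar x)=0$.*

*(a) There are $c,r_0>0$ such that the following holds for $0<r\le r_0$. If $\tilde F:\bar B(\bar x,r)\to\mathbb R^{2k}$ is continuous and $|\tilde F-F|\le cr$, then $\tilde F(x)\in\Gamma_C$ for some $x\in\bar B(\bar x,r)$.*

*(b) Every neighborhood of $\bar x$ in $M[F]$ has covering dimension at least $n-k$. In particular, $\bar x$ is not isolated if $n>k$.*

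**Proof.** By Lemmas 2.1 and 2.2, Lemma 3.2 applies to (4). For (a), take $\tilde\Phi(x,p)=\tilde F(x)-p$. □

The Lyusternik-Graves theorem handles perturbations with a small Lipschitz constant. Smoothing methods produce perturbations that are small only in the supremum norm, and Theorem 3.1 covers these. For MPCC, estimates of the following kind were obtained in [3] under generic assumptions.

**Corollary 3.1 (Smoothing)** *Let $C$ be the cone of positive semidefinite $\nu\times\nu$ matrices, and let MRC hold at $\bar x$. Put*
$$M_\tau:=\{x\mid F_1(x)\succeq0,\ F_2(x)\succeq0,\ F_1(x)F_2(x)=\tau^2I\}.$$
*Then $\operatorname{dist}(\bar x,M_\tau)=O(\tau)$ as $\tau\downarrow0$. If $\bar x$ is a strict local minimizer of a continuous function $f$ on $M[F]$, then it is a limit of local minimizers of $f$ on $M_\tau$. The same holds for $C=\mathbb R^k_+$, with componentwise products.*

**Proof.** Let $\phi_\tau(t):=\frac12(t+\sqrt{t^2+4\tau^2})$. Then
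$$0<\phi_\tau(t)-\max\{t,0\}\le\tau,\qquad \phi_\tau(t)(\phi_\tau(t)-t)=\tau^2.$$
Put $Z:=F_1-F_2$ and $\tilde F_j:=F_j-\phi_\tau(Z)+\Pi_CZ$, where $\phi_\tau$ acts on eigenvalues. This perturbation is continuous and of size $O(\tau)$.

At a feasible point of the perturbed system we have $\tilde F_1=\Pi_CZ$. Hence $F_1=\phi_\tau(Z)$ and $F_2=\phi_\tau(Z)-Z$, so the point lies in $M_\tau$. Theorem 3.1(a) gives the estimate.

Now minimize $f$ over the part of $M_\tau$ in a small closed ball around $\bar x$. Every cluster point of the minimizers lies in $M[F]$ and has value at most $f(\bar x)$. It therefore equals $\bar x$. □

## 4 Lipschitz part

We now pass from right inverses up to homotopy to true right inverses. The idea is to move along the zero set to points where $\Gamma_D$ is less singular, until the system can be completed to a square one.

Let $\Gamma_D\subset\mathbb R^{2N}$ be locally conical. Define the *depth* of $p\in\Gamma_D$ by
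$$\delta(p):=N-\dim\operatorname{lin}T_{\Gamma_D}(p).$$
Depth is invariant under charts. If $K$ is the cone of a conical chart, then $\Gamma_K$ is again locally conical. Near $0$ this follows by composing charts, and elsewhere it follows by scaling.

For such a cone put $H:=\operatorname{lin}\Gamma_K=\operatorname{lin}K\times\operatorname{lin}K^\circ$. Then $\delta(0)=N-\dim H\ge0$. The contingent cone of $\Gamma_K$ at $p$ is invariant under translations by $H+\mathbb Rp$. Hence
$$\delta(p)<\delta(0)\qquad\text{for all }p\in\Gamma_K\setminus H. \tag{11}$$

Next let $\pi:\mathbb R^{2N}\to\mathbb R^d$ be linear and regular on $\Gamma_K$. Let $\rho_0$ be the orthogonal projection onto $H_0:=H\cap\ker\pi$. Translations by $H_0$ preserve $\Gamma_K$ and $\pi$, and they adjust $\rho_0$ freely. Together with (P1), this shows that
$$(\pi,\rho_0)\text{ is regular on }\Gamma_K,\qquad \dim H_0\le N-d. \tag{12}$$

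We first treat square systems. For generalized equations the following statement is contained in [13]. We include a short proof based on Lemma 3.1.

**Lemma 4.1 (Square systems)** *Let $\Gamma_D$ be locally conical, and let $\Phi$ be regular at $\bar p$ with $d=N$. Then $\Phi$ is a bi-Lipschitz homeomorphism from a neighborhood of $\bar p$ in $\Gamma_D$ onto an open ball.*

**Proof.** We use induction on $\delta:=\delta(\bar p)$. In a conical chart we have $\bar p=0$ and $\Gamma_D=\Gamma_K$, and we may assume $\Phi(0)=0$. The map $\pi:=D\Phi(0)$ satisfies (3) globally, so it maps $\Gamma_K$ onto $\mathbb R^N$. It suffices to show that $\pi$ is injective on $\Gamma_K$. Indeed, $\pi$ is then bi-Lipschitz by (3), and (P3) applies to $\Phi$.

By (12), $\pi$ is injective on $H$. This settles the case $\delta=0$, in which $\Gamma_K=H$.

Let $\delta\ge1$. Splitting off $\operatorname{lin}K$ and $\operatorname{lin}K^\circ$ gives an orthogonal decomposition $\Gamma_K=\Gamma_{K_0}+H$, where $K_0\subset\mathbb R^\delta$ is a closed convex cone. The map $\pi$ induces a regular linear map
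$$\pi_0:\Gamma_{K_0}\to\mathbb R^N/\pi(H)\cong\mathbb R^\delta.$$
It suffices to prove that $\pi_0$ is injective.

By (11) and the induction hypothesis, $\pi$ is locally injective on $\Gamma_K\setminus H$. Hence $\pi_0$ is locally injective away from $0$. It is also open, so it is a local homeomorphism there. In particular, $\pi_0$ has no ray of zeros, and so it is proper by homogeneity. Therefore
$$\pi_0:\Gamma_{K_0}\setminus\{0\}\to\mathbb R^\delta\setminus\{0\}$$
is a covering map.

If $\delta=1$, then $\Gamma_{K_0}$ consists of two rays, and surjectivity gives injectivity. Let $\delta\ge2$. Lemma 3.1 provides $\sigma:S_r\to\Gamma_{K_0}\setminus\{0\}$ such that $\pi_0\circ\sigma$ is homotopic in $\mathbb R^\delta\setminus\{0\}$ to the inclusion. Lifting this homotopy gives a section of the covering over $S_r$. By homogeneity it extends to $\mathbb R^\delta\setminus\{0\}$. Its image is open and closed in $\Gamma_{K_0}\setminus\{0\}$, which is connected by (P1). So the covering has one sheet. □

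**Lemma 4.2 (Completable zeros are dense)** *Let $\Gamma_D$ be locally conical, and let $\Phi$ be regular at a zero $\bar p$. Then every neighborhood of $\bar p$ contains a zero at which $\Phi$ is completable.*

**Proof.** Again we use induction on $\delta(\bar p)$. We work in a conical chart, with $\bar p=0$, $\Gamma_D=\Gamma_K$ and $\pi:=D\Phi(0)$.

*Case (a): all zeros of $\pi$ lie in $H$.* This includes the case $\delta(\bar p)=0$. The map $(\pi,\rho_0)$ from (12) is regular, and its only zero is $0$. Lemma 3.2(b) gives $N-d-\dim H_0\le0$. By (12), $\dim H_0=N-d$. So $\pi$, and hence $\Phi$, is completable at $0$.

*Case (b): $\pi$ has a zero $p_1\notin H$.* By (11), the induction hypothesis applies to $\pi$ at $p_1$. It gives a zero $p_2$ of $\pi$ and a linear map $\rho$ such that $(\pi,\rho)$ is regular at $p_2$. By Lemma 4.1, $(\pi,\rho)$ is a bi-Lipschitz homeomorphism from a bounded neighborhood $W$ of $p_2$ in $\Gamma_K$ onto a ball centered at $(0,\rho(p_2))$.

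The rescaled maps $\Phi_t(p):=\Phi(tp)/t$ converge to $\pi$ in $C^1$ on bounded sets as $t\downarrow0$. By (P3), for small $t$ the map $(\Phi_t,\rho)$ is regular on $W$ and takes the value $(0,\rho(p_2))$ at some $p_t\in W$. Thus $tp_t$ is a completable zero of $\Phi$, and $tp_t\to0$. □

**Theorem 4.1 (Implicit function theorem under MRC)** *Let $C$ be doubly reducible, and let MRC hold at $\bar x\in M[F]$. Then there are a closed ball $V$ around $\bar x$, a neighborhood $U$ of $F$ in $C^1(V,\mathbb R^{2k})$, a constant $L>0$ and a map $\chi:U\to V$ such that*
$$\chi(F)=\bar x,\qquad \chi(\tilde F)\in M[\tilde F],\qquad |\chi(\tilde F)-\chi(\hat F)|\le L\max_V|\tilde F-\hat F|$$
*for all $\tilde F,\hat F\in U$. In particular, $q\mapsto M[F-q]$ has a Lipschitz selection near $q=0$ with value $\bar x$ at $0$.*

**Proof.** Take $\Phi$ from (4). By Lemma 2.2 there is a conical chart $\Psi$ at $(\bar x,F(\bar x))$, with some cone $K$. By Lemma 2.1 and (P2), $\pi:=D(\Phi\circ\Psi)(0)$ is regular on $\Gamma_K$.

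Lemma 4.2 gives a completable zero of $\pi$. Apply Lemma 4.1 at this zero, and keep the completing coordinates fixed. This yields $\varepsilon>0$ and a Lipschitz map $s:\bar B(0,\varepsilon)\to\Gamma_K$ with $\pi\circ s=\mathrm{id}$.

The point $s(0)$ need not be the origin. However, since $\Gamma_K$ is a cone,
$$\omega(q):=\frac{|q|}\varepsilon\,s\Big(\frac{\varepsilon q}{|q|}\Big),\qquad\omega(0):=0,$$
defines a Lipschitz map $\omega:\mathbb R^{2k}\to\Gamma_K$ with $\pi\circ\omega=\mathrm{id}$.

For small $q$, write $\Psi(\omega(q))=(\xi(q),p(q))\in\mathbb R^n\times\Gamma_C$. Then $\xi(0)=\bar x$ and
$$F(\xi(q))-p(q)=q+e(q),\qquad e:=(\Phi\circ\Psi-\pi)\circ\omega.$$
Choose $r>0$ so that, on $\bar B(0,r)$, the map $e$ is $\frac14$-Lipschitz and $\xi$ is Lipschitz, say with constant $\kappa>0$. Put $V:=\bar B(\bar x,\kappa r)$. Let $U$ consist of all $\tilde F$ such that $\tilde F-F$ is bounded by $r/2$ on $V$ and has Lipschitz constant at most $1/(4\kappa)$ there.

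For $\tilde F\in U$, the map
$$q\mapsto-e(q)-(\tilde F-F)(\xi(q))$$
is a $\frac12$-contraction of $\bar B(0,r)$ into itself. Its fixed point $q(\tilde F)$ satisfies $\tilde F(\xi(q))=p(q)\in\Gamma_C$. Moreover,
$$q(F)=0,\qquad |q(\tilde F)-q(\hat F)|\le2\max_V|\tilde F-\hat F|.$$
Put $\chi(\tilde F):=\xi(q(\tilde F))$ and $L:=2\kappa$. □

**Theorem 4.2 (Structure of the feasible set)** *Let $C$ be doubly reducible.*

*(a) Let MRC hold at every point of a relatively open set $M'\subset M[F]$. Then SC holds on an open dense subset of $M'$. The remaining points are covered by countably many Lipschitz images of subsets of $\mathbb R^{n-k-1}$, and there are none if $n=k$.*

*(b) Let SC hold at $\bar x$. Then there are a linear map $R:\mathbb R^n\to\mathbb R^{n-k}$, an open ball $Y\subset\mathbb R^{n-k}$ and a neighborhood $V$ of $\bar x$ such that $R:M[\tilde F]\cap V\to Y$ is a bi-Lipschitz homeomorphism for all $\tilde F$ sufficiently $C^1$-close to $F$. In particular, $M[F]$ is locally stable at $\bar x$ in the sense of [12].*

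**Proof.** (a) Openness and density follow from (P2) and Lemmas 2.1, 2.2 and 4.2.

Let $\bar p$ be a zero of $\Phi$ at which $\Phi$ is regular but not completable. Pass to a conical chart, and put $\pi:=D\Phi(0)$. By (12), $\dim H_0\le n-k-1$, since $\dim H_0=n-k$ would make $\Phi$ completable.

By (11), all nearby points with the same depth as $\bar p$ lie in $H$. Compose $\Phi|_H$ with the orthogonal projection onto $\pi(H)$. The result is a submersion at $0$, and the kernel of its derivative is $H_0$. Hence the zeros near $\bar p$ with the same depth lie in a $C^1$ manifold of dimension at most $n-k-1$.

There are finitely many depths, and for each of them countably many such neighborhoods suffice. Projection to $\mathbb R^n$ gives the claim.

(b) By Lemmas 2.1 and 4.1, the map $(x,p)\mapsto(F(x)-p,Rx)$ is a bi-Lipschitz homeomorphism from a neighborhood $W$ of $(\bar x,F(\bar x))$ in $\mathbb R^n\times\Gamma_C$ onto a ball centered at $(0,R\bar x)$.

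Choose a ball $V_0$ around $\bar x$ such that $(x,\tilde F(x))\in W$ whenever $x\in M[\tilde F]\cap V_0$ and $\tilde F$ is close to $F$. By (P3), there is a small ball $Y$ around $R\bar x$ with the following property. For all $\tilde F$ close enough to $F$ and all $w\in Y$, the system
$$\tilde F(x)-p=0,\qquad Rx=w$$
has exactly one solution in $W$. This solution is Lipschitz in $w$, and its $x$-component lies in $V_0$. Take $V:=V_0\cap R^{-1}(Y)$. □

Jongen, Rückmann and Shikhman asked whether MFC implies SMFC. We do not treat this pointwise question. However, Proposition 2.1 and Theorem 4.2 show that the implication holds at almost all feasible points, even under a weaker hypothesis.

**Corollary 4.1 (SMFC is generic on the feasible set)** *Let $C=\mathbb R^k_+$. Suppose that MRC holds at every feasible point, as is the case under MFC. Then SMFC holds on an open dense subset of $M[F]$ whose complement in $M[F]$ has zero $(n-k)$-dimensional Hausdorff measure.* □

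Some assumption on $C$ is necessary in Theorem 4.1. For $n=k$, a continuous selection forces local uniqueness, by (P1) and invariance of domain. Uniqueness fails in the non-reducible example of [13]. We leave open whether, for $n>k$, MRC and reducibility of $C$ alone, without that of its normal cones, already yield a continuous selection.
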